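\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\bit}{\mathrm{bit}}

\title{Beyond Rationalization: The Complexity of the Inverse Equilibrium Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who watches one purposeful agent solve a few decision problems can learn, in polynomial time, to solve new ones about as well as that agent, without identifying its utility function. The inverse equilibrium problem asks for the same ability when several agents interact, with regret in place of suboptimality.

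We determine what this costs at fixed accuracy, for games with $n$ actions and $K\ge\log^2 n$ utility features. The number of games that must be observed is $\Theta(\log K\log n)$. One play of each is enough to produce correlated equilibria of new games. Producing accurate Nash equilibria takes $\Theta(\log n)$ plays of each, and no number of games compensates for having fewer. For correlated equilibria we give a learner whose running time is $2^{O(\log K\log n)}$ times a polynomial in the size of the game. This exponent is optimal for statistical query learners. If learning with errors is exponentially hard, it is nearly optimal for all learners when $K=n$. Both time lower bounds hold at every nontrivial accuracy, in two-player games that are solved by three rounds of strict dominance.
\end{abstract}

\section{Introduction}

We usually study how people behave in one strategic situation because we care about another. A city records traffic in order to anticipate the effect of a new road, and a regulator examines old markets in order to reason about a new one. An explanation of observed behavior is useful to the extent that it carries over.

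For a single agent this is well understood. If utility is linear in $K$ known features, an observer can nearly match the demonstrator's performance under \emph{every} such utility at once \cite{an}. For weights of bounded $L_1$ norm, $O(\log K)$ demonstrations and polynomial time suffice \cite{ss}, even if no decision problem is ever seen twice \cite{joshi}. The ambiguity of the reward function turns out to be harmless.

Waugh, Ziebart and Bagnell \cite{wzb} proposed a multi-agent counterpart. They call a prediction \emph{strongly rational} if it has no more regret than the observed behavior under any linear utility. For a single game they describe these predictions by a polytope and bound the number of plays needed to estimate it. For \emph{transfer} to an unobserved game they assume a relation between the regrets in the two games, and they add a slack variable because that relation can fail. A later version treats distributions over games through parameterized families of deviations \cite{wzb13}. Neither determines how much data and computation it takes to obtain low regret in new games when the players may deviate as they please in each.

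Subsequent work has shown how to compute utilities that rationalize observed equilibria \cite{ks,goktas} and how to estimate the set of all such utilities \cite{barbara}. Other work lets the learner make recommendations and watch the responses \cite{alanqary}. The known obstacles to imitation come from states of a Markov game that the demonstrators never visit \cite{tang}, or from the difficulty of computing Nash equilibria \cite{bcm}. Neither is present for correlated equilibria of matrix games. There, fitting a utility to given behavior is a linear program, and so is solving a game for a given utility. One might expect transfer to be just as easy.

We show that it is not, and we find its cost. Table~\ref{tbl} summarizes the results. Correlated transfer has a quasi-polynomial approximation scheme, and under a lattice assumption no polynomial-time learner improves on the trivial regret bound by any constant. The inverse problem for \emph{correlated} equilibrium thus resembles the forward problem for approximate \emph{Nash} equilibrium \cite{lmm,rub16}. We also show that the choice of correlated equilibrium in \cite{wzb} is forced when each game is played only a few times. In that case Nash play cannot be learned, even from unlimited demonstrations of exact Nash play.

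\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Behavior to produce & Games observed & Plays of each & Time\\
\hline
Optimal, one agent \cite{ss} & $O(\log K)$ & $1$ & polynomial\\
Correlated equilibrium & $\Theta(\log K\log n)$ & $1$ & $2^{\Theta(\log K\log n)}$\\
Nash equilibrium & $\Theta(\log K\log n)$ & $\Theta(\log n)$ & $2^{\Omega(\log K\log n)}$\\
\hline
\end{tabular}
\caption{The cost of transfer at small constant accuracy. Time is given up to a polynomial in the size of the game, and the time lower bounds shown are for statistical query learners. Theorem~\ref{thm:main} gives the precise statements.}
\label{tbl}
\end{table}

We first recall regret and equilibrium and state the problem. We then give the learners, followed by the two families of games that limit them. All proofs are in the Appendix.

\section{Game Theory Background}

We use the linearly parameterized games of \cite{wzb}.

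\begin{definition}
A \textbf{matrix game} $\Gamma$ has finitely many players, a finite set of \textbf{actions} $A_i$ for each player $i$, the set of \textbf{outcomes} $\A=\prod_iA_i$, and \textbf{features} $\theta^i_a\in[0,1]^K$. Under \textbf{utility weights} $w\in\mathbb R^K$, player $i$ receives $u_i(a|w)=\langle\theta^i_a,w\rangle$ at outcome $a$.
\end{definition}

Throughout, $K,n\ge2$ and every game satisfies $\sum_i|A_i|\le n$. Games are given as explicit tables of rational numbers, and $|\Gamma|$ is a bound on their length. We write $\log$ for the binary logarithm.

A distribution $\sigma\in\Delta_\A$ describes the players' joint behavior. Its \textbf{regret} is the most that a player can gain by modifying the action recommended to it:
\begin{equation}
R_\Gamma(\sigma,w)=\max_i\ \max_{f:A_i\to A_i}\ \E_{a\sim\sigma}\big[u_i(f(a_i),a_{-i}|w)-u_i(a|w)\big].
\end{equation}
If $\|w\|_1\le1$, regret lies in $[0,1]$. A distribution with regret at most $\varepsilon$ is an \textbf{$\varepsilon$-correlated equilibrium}. If it is also a product distribution, it is an \textbf{$\varepsilon$-Nash equilibrium}. For product distributions the maximum is attained by a constant $f$.

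Although there are exponentially many modifications, their mixtures have a compact description. Let $Q$ be the polytope of nonnegative arrays $\eta=(\eta_{ixy})$, with $x,y\in A_i$, such that $\sum_y\eta_{ixy}=\lambda_i$ for all $i$ and $x$, for some distribution $\lambda$ over players. The \textbf{instantaneous regret} of $\eta\in Q$ is
\begin{equation}
r(a|\eta,w)=\sum_i\sum_{y\in A_i}\eta_{ia_iy}\big[u_i(y,a_{-i}|w)-u_i(a|w)\big].
\end{equation}
It is at most $\|w\|_1$ in absolute value, and
\begin{equation}\label{eq:Q}
R_\Gamma(\sigma,w)=\max_{\eta\in Q}\E_{a\sim\sigma}\,r(a|\eta,w).
\end{equation}

\section{Imitation Learning Across Matrix Games}

\subsection{Transfer of Behavior}

Some link between observed and unobserved games is needed. We assume only that they come from the same distribution.

A \textbf{population} is a distribution over pairs $(\Gamma,\sigma)$, each consisting of a game and the true behavior in it. An \textbf{episode with $m$ plays} draws such a pair and reveals $\Gamma$ together with $m$ independent outcomes from $\sigma$. A learner receives $T$ independent episodes. It is then shown the game of a fresh pair $(\Gamma,\sigma)$ and outputs a distribution $\hat\sigma$ over its outcomes.

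\begin{definition}[Transfer]
A learner achieves \textbf{correlated $\varepsilon$-transfer} if, for every population and every $w$ with $\|w\|_1\le1$,
\begin{equation}\label{eq:transfer}
\E\,R_\Gamma(\hat\sigma,w)\le\E\,R_\Gamma(\sigma,w)+\varepsilon.
\end{equation}
It achieves \textbf{Nash $\varepsilon$-transfer} if $\hat\sigma$ is always a product distribution and \eqref{eq:transfer} holds for all such $w$ and every population in which $\sigma$ is always a product distribution.
\end{definition}

The expectation covers the episodes, the fresh pair and the learner's coins. Inequality \eqref{eq:transfer} is strong rationality on average over new games. In particular, if the demonstrators are in equilibrium for an unknown $w^*$ in the unit ball, the learner's expected regret under $w^*$ is at most $\varepsilon$. Nothing is assumed about whether $w^*$ can be identified. As in the econometrics of market entry \cite{ct}, nothing is assumed about how equilibria are selected.

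\subsection{Models of Computation}

Feature matching, regret matching and many gradient methods use the data only through averages. A \textbf{statistical query learner} \cite{kearns} formalizes this. In place of seeing episodes, it adaptively names functions from episodes to $[-1,1]$ and is told their expectations up to an adversarial error of at most $\tau$, the \textbf{tolerance}. It then sees the fresh game. Our lower bound for such learners is unconditional.

For arbitrary learners we use learning with errors \cite{regev}, at parameters for which it is at least as hard, under quantum reductions, as approximating worst-case lattice problems to polynomial factors. In dimension $d$, let $q$ be the least prime with $q\ge d^3$, and let the key $\kappa$ be uniform in $\F_q^d$. A \textbf{noisy sample} is a pair $(z,\langle\kappa,z\rangle+e)$, where $z$ is uniform in $\F_q^d$ and $e$ is a centered Gaussian of standard deviation $d$, rounded to an integer.

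\begin{assumption}[Exponential LWE]\label{ass:lwe}
For some $c>0$, no randomized algorithm running in time $2^{cd}$ distinguishes independent noisy samples from independent uniform pairs with constant advantage for infinitely many $d$.
\end{assumption}

\subsection{The Cost of Transfer}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. Let $n$ be sufficiently large, let $K\ge\log^2n$, and put $D=\log K\log n$. Implied constants may depend on $\varepsilon$.
\begin{enumerate}
\item \textbf{Games.} Correlated and Nash $\varepsilon$-transfer are each possible with $O(D)$ episodes. Each requires $\Omega(D)$ episodes, however many plays an episode has.
\item \textbf{Plays.} The correlated upper bound uses one play per episode, and the Nash upper bound uses $O(\log n)$. If $\varepsilon\le1/4000$, Nash transfer requires $\Omega(\log n)$ plays per episode, however many episodes there are.
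\item \textbf{Time.} The correlated upper bound is achieved in time $2^{O(D)}\mathrm{poly}(|\Gamma|)$. For either task, a statistical query learner needs $2^{\Omega(D)}$ queries or tolerance $2^{-\Omega(D)}$. Under Assumption~\ref{ass:lwe}, every learner for either task needs time $n^{\Omega(\log n/(\log\log n)^2)}$ on two-player games with $K=n$.
\end{enumerate}
\end{theorem}

This collects Theorems~\ref{thm:ce}--\ref{thm:plays}, which we develop in the next three sections.

\section{Duality and an Approximation Scheme}

With one player, $R_\Gamma(\hat\sigma,w)-R_\Gamma(\sigma,w)$ is linear in $w$, so it is enough to control it at the $2K$ vertices of the unit ball. With several players it is a difference of convex functions, and we need more test points. Let $V_s$ be the set of averages of $s$ vectors, not necessarily distinct, from $\{0,\pm e_1,\dots,\pm e_K\}$. Then $|V_s|\le(2K+1)^s$. Maurey's sampling argument \cite{pisier} shows that $s$ need only be logarithmic in the number of actions.

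\begin{lemma}\label{lem:sparse}
For each $w$ with $\|w\|_1\le1$ there is a random $v\in V_s$ such that, for every game and every $\sigma$,
\[
R_\Gamma(\sigma,w)\le\E_v\,R_\Gamma(\sigma,v)\le R_\Gamma(\sigma,w)+\sqrt{2\ln n/s}.
\]
\end{lemma}

The learner keeps a weight on each $v\in V_s$ and outputs behavior of least weighted regret. It would like to raise the weight of $v$ whenever its own regret under $v$ exceeds the demonstrators'. A single play does not reveal the demonstrators' regret, but the dual solution supplies a substitute.

\begin{lemma}\label{lem:saddle}
Given a game and positive weights $p$ on $V_s$, linear programming finds $\hat\sigma\in\Delta_\A$ and modifications $\eta^v\in Q$ such that
\[
\sum_{v\in V_s}p(v)\big[R_\Gamma(\hat\sigma,v)-r(a|\eta^v,v)\big]\le0\qquad\text{for every outcome }a.
\]
\end{lemma}

The modification $\eta^v$ is fixed before the play is seen. By \eqref{eq:Q}, its instantaneous regret at that play is at most the demonstrators' regret in expectation. Algorithm~\ref{alg} uses it as their score. Reweighting utilities against a demonstrator is due to Syed and Schapire \cite{ss}, and Joshi et al.\ \cite{joshi} gave a one-pass form. Our update is the market estimator of Appel and Kosoy \cite{ak}, with regret in place of Hellinger distance. Without loss of generality, $1/\varepsilon$ is an integer in this section.

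\begin{algorithm}[h]
\caption{Correlated Transfer}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} episodes $(\Gamma_t,a_t)_{t\le T}$, a new game $\Gamma$, accuracy $\varepsilon$
\STATE $s\leftarrow\lceil32\ln n/\varepsilon^2\rceil$, \ $\gamma\leftarrow\varepsilon/16$, \ $p_1(v)\leftarrow1$ for all $v\in V_s$
\FOR{$t=1,\dots,T$}
\STATE obtain $\hat\sigma_t$ and $(\eta^v_t)$ from Lemma~\ref{lem:saddle} applied to $\Gamma_t$ and $p_t$
\STATE $g_t(v)\leftarrow R_{\Gamma_t}(\hat\sigma_t,v)-r(a_t|\eta_t^v,v)$, rounded down to a multiple of $\varepsilon/4$, for all $v$
\STATE $p_{t+1}(v)\leftarrow p_t(v)\,(1+\gamma g_t(v))$ for all $v$
\ENDFOR
\STATE draw $t$ uniformly from $\{1,\dots,T\}$
\STATE \textbf{return} the $\hat\sigma$ of Lemma~\ref{lem:saddle} applied to $\Gamma$ and $p_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ce}
With $T=\lceil64\ln|V_s|/\varepsilon^2\rceil=O(\log K\log n/\varepsilon^4)$ episodes of one play each, Algorithm~\ref{alg} achieves correlated $\varepsilon$-transfer in time $K^{O(\log n/\varepsilon^2)}\mathrm{poly}(|\Gamma|)$.
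\end{theorem}

The product distributions do not form a convex set, so Lemma~\ref{lem:saddle} does not apply to them. With enough plays, however, the demonstrators' regret can be estimated directly.

\begin{theorem}\label{thm:nash}
Nash $\varepsilon$-transfer is possible with the same number of episodes and $m=\lceil32\ln(n+1)/\varepsilon^2\rceil$ plays in each.
\end{theorem}

Enumerating $V_s$ may look wasteful, and so may estimating regret separately in every episode. We show next that neither cost can be avoided.

\section{Computational Complexity}

Call a population \textbf{solvable} if there is a probability vector $w^*$ with the following property: each of its games has two players, iterated strict dominance under $w^*$ leaves a single outcome, and $\sigma$ is that outcome. Each game then has a unique correlated equilibrium, which is a strict pure Nash equilibrium, and one play reveals it completely. A learner is \textbf{$\varepsilon$-accurate} if $\E R_\Gamma(\hat\sigma,w^*)\le\varepsilon$ for every such population and $w^*$. Both kinds of $\varepsilon$-transfer imply $\varepsilon$-accuracy.

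\subsection{Games That Check Proofs}

We build games whose equilibrium is held in place by a threat that is never carried out. One player announces an answer, and the other profits from proving it wrong. In equilibrium the answer is right, so the observer never sees the proof.

The proofs are those of the Merlin--Arthur protocol for inner product of Aaronson and Wigderson \cite{aw}. Writing its acceptance probability as an inner product of two vectors is due to Abboud, Rubinstein and Williams \cite{arw}, and running it with algebraic geometry codes is due to Rubinstein \cite{rub18}. We let one vector be the utility weights and the other the features of an action.

\begin{definition}
A \textbf{$(q,h,\ell,\delta)$ multiplication code} consists of a set $X$ of $\ell$ points, a subset $H$ of $h$ points, and linear spaces $C$ and $C^*$ of functions $X\to\F_q$, such that:
\begin{enumerate}
\item every function on $H$ extends to a member of $C$;
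\item the pointwise product of two members of $C$ lies in $C^*$;
\item distinct members of $C^*$ agree on at most $\delta\ell$ points.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:codes}
\textup{(a)} For $q$ prime and $2h/q\le\delta<1$, there is an explicit $(q,h,q,\delta)$ multiplication code with $|C^*|=q^{2h-1}$.

\textup{(b)} For $\rho\ge8$ a power of two and $h=\rho^j$ with $j\ge1$, there is a $(\rho^2,h,(\rho-1)h,6/(\rho-1))$ multiplication code with $|C^*|\le(\rho^2)^{6h}$.
\end{lemma}

Fix a code with $0<\delta<1/3$, an integer $B$, a set $Y$ of \textbf{labels}, and a map $\rd:\F_q\to Y$. Put $d=Bh$. We view a vector $z\in\F_q^d$ as $B$ functions on $H$, and extend these by a fixed rule to $z_1,\dots,z_B\in C$.

The features are indexed by pairs $(x,\xi)\in X\times\F_q^B$. A key $\kappa\in\F_q^d$ determines the weights $w^\kappa$, the uniform distribution on the $\ell$ pairs $(x,(\kappa_1(x),\dots,\kappa_B(x)))$. Because these weights sum to one, a constant payoff is represented by a constant feature vector.

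\begin{definition}[Challenge Game]
Let $z\in\F_q^d$ and $z_0\in\F_q$. In the game $\Gamma_{z,z_0}$, the row player chooses a label $y\in Y$. The column player chooses either an action $\pass_{y'}$, which has label $y'\in Y$, or a \textbf{proof} $\pi\in C^*$, which has label $\rd\big(z_0+\sum_{x\in H}\pi(x)\big)$. The row player receives $1$ if the two labels are equal and $0$ otherwise. The column player receives
\[
\begin{array}{l|cc}
 & \text{labels equal} & \text{labels different}\\ \hline
\pass_{y'} & 3\delta & 0\\
\pi & 2\delta & \langle\phi_\pi,w\rangle
\end{array}
\qquad\text{where}\quad
\phi_\pi(x,\xi)=\one\Big[\pi(x)=\sum_{j=1}^B\xi_jz_j(x)\Big].
\]
\end{definition}

The game has $\ell q^B$ features and $|C^*|+2|Y|$ actions. Its feature table does not depend on the key.

\begin{lemma}\label{lem:game}
Let $y^*=\rd(z_0+\langle\kappa,z\rangle)$. Under $w^\kappa$, three rounds of strict dominance reduce $\Gamma_{z,z_0}$ to the outcome $(y^*,\pass_{y^*})$. Moreover, every $\hat\sigma$ satisfies
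\[
R_{\Gamma_{z,z_0}}(\hat\sigma,w^\kappa)\ge1-3\delta-\Pr_{a\sim\hat\sigma}\big[\text{one of the two labels in $a$ is }y^*\big].
\]
\end{lemma}

The key has $Bh$ symbols, whereas $\log K$ grows like $B$ and $\log n$ like $h$. This is where the product $\log K\log n$ comes from.

\subsection{Lower Bounds}

By Lemma~\ref{lem:game}, an accurate learner can evaluate a hidden linear function at a new point. Statistical queries are known to be poor at this \cite{blum}.

\begin{theorem}\label{thm:sq}
For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for large $n$ and $K\ge\log^2n$, every $\varepsilon$-accurate statistical query learner makes more than $2^{c_\varepsilon\log K\log n}$ queries or needs tolerance below $2^{-c_\varepsilon\log K\log n}$.
\end{theorem}

If $\rd$ rounds coarsely, the same evaluation decrypts lattice ciphertexts. Decryption has been used in this way to show that intersections of halfspaces are hard to learn \cite{klivans}; see also \cite{tiegel}.

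\begin{theorem}\label{thm:lwe}
Fix $\varepsilon\in(0,1)$. Suppose that an $\varepsilon$-accurate learner runs in time $t(n)$, with $t$ nondecreasing, on two-player games with $K=n$ and $|\Gamma|\le\mathrm{poly}(n)$. Under Assumption~\ref{ass:lwe},
\[
t(n)\ge n^{\Omega(\log n/(\log\log n)^2)}.
\]
\end{theorem}

These bounds survive several changes to the problem. The payoffs at equilibrium are the constants $1$ and $3\delta$, so observing them does not help. The proof of Lemma~\ref{lem:game} uses a constant modification, so settling for coarse correlated equilibrium does not help either.

The bounds also cover prediction. If $a^*$ is the equilibrium outcome, convexity gives $R_\Gamma(\hat\sigma,w^*)\le1-\hat\sigma(a^*)$. By Jensen's inequality, a predictor with $\E[-\ln\hat\sigma(a^*)]\le M$ is therefore $(1-e^{-M})$-accurate. Any constant bound on log-loss is thus subject to both theorems, although the behavior being predicted is deterministic.

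\section{Sample Complexity}

The data can grow in two ways: we can observe more games, or more plays of each. We treat them in turn.

\subsection{The Number of Games}

The challenge games show that Theorems~\ref{thm:ce} and~\ref{thm:nash} use the right number of episodes.

\begin{theorem}\label{thm:games}
For each $\varepsilon\in(0,1)$, large $n$ and $K\ge\log^2n$, every $\varepsilon$-accurate learner needs $\Omega(\log K\log n)$ episodes, whatever the number of plays in each.
\end{theorem}

\subsection{The Number of Plays}

With very many episodes, one might hope to pool information across them and manage with few plays in each. For Nash transfer this is impossible.

\begin{theorem}\label{thm:plays}
For all large $n$ there is a two-player game $\Gamma$ with $K=2$, with basis vectors $w^0$ and $w^1$ as weights, and there are two populations $P_0$ and $P_1$ on this game, such that:
\begin{enumerate}
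\item under $P_b$, the behavior is always an exact Nash equilibrium for $w^b$;
\item episodes with $m\le\frac1{11}\log n$ plays have the same distribution under $P_0$ and $P_1$;
\item no product distribution has regret at most $1/2000$ under both $w^0$ and $w^1$.
\end{enumerate}
Hence, with $m\le\frac1{11}\log n$, no learner achieves Nash $\frac1{4000}$-transfer from any number of episodes.
\end{theorem}

The demonstrators hide the bit $b$ by splitting it into shares and then splitting each share again. One player holds the rows of the resulting array and the other its columns, as in verifiable secret sharing \cite{bgw}. Obtaining shares from a random linear code is standard \cite{chen}.

\begin{lemma}\label{lem:shares}
For every multiple $\ell\ge60$ of $20$, there are nonempty sets $S_0,S_1\subseteq\{0,1\}^\ell$ at Hamming distance more than $\ell/10$ from each other, such that any $\ell/10$ coordinates of a uniform element of either set are uniformly distributed.
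\end{lemma}

For $r\in S_b$, write $\bit(r)=b$. The game rewards the players for agreeing, and gives each of them actions that test the other's mixed strategy. Such tests appear in hardness results for finding the best Nash equilibrium of a known game \cite{bkw}, a problem for which there are also lower bounds on moment relaxations \cite{hnw}. Here we need two actual distributions over equilibria whose moments coincide.

\begin{definition}[Sharing Game]
The row player's \textbf{core actions} are the pairs $(i,r)\in[\ell]\times(S_0\cup S_1)$. The column player's are the pairs $(j,c)\in[\ell]\times\{0,1\}^\ell$. They \textbf{agree} if $r_j=c_i$. Under both weights, a core action pays $1/2$ against an agreeing core action and $0$ against anything else.

The remaining actions are \textbf{tests}. A test has a type $b\in\{0,1\}$ and a function $g$ of the opponent's action, with values in $[-1,1]$, that is zero on the opponent's tests. It pays $(1+g)/2$ under $w^b$ and $0$ under $w^{1-b}$. The tests of type $b$ are:
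\begin{itemize}
\item for both players, $g=0$;
\item for the row player, $g(j,c)=|J|/\ell-\one[j\in J]$, one for each $J\subseteq[\ell]$;
\item for the column player, $g(i,r)=\frac1{20}-\one[\bit(r)\ne\zeta_i]$, one for each $\zeta\in\{0,1\}^\ell$ at distance at least $\ell/20$ from $S_b$.
\end{itemize}
A player's two features at an outcome are its payoffs under $w^0$ and $w^1$.
\end{definition}

Independent players can agree often only if the row player is nearly committed to one share at each position. Every string of shares is far from $S_0$ or from $S_1$, so the commitment can be exploited under one of the two utilities. A correlation device avoids this by drawing new shares for every play. Indeed, the law of a single play is a mixture of Nash equilibria under each utility, and so it is a correlated equilibrium under both.

\section{Conclusion}

Equilibrium behavior can be carried to new games from polylogarithmically many observations, without identifying the utilities or modeling how equilibria are selected. We found two costs that have no single-agent counterpart. Producing independent play requires logarithmically many plays of each game. Producing correlated play requires only one, but takes quasi-polynomial time, even though rationalizing the data and solving the game are both linear programs.

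Our bounds are for fixed accuracy, and we have not determined the best dependence on $\varepsilon$. The time bound for unrestricted learners is conditional, and its exponent is smaller than that of the algorithm by a factor of order $(\log\log n)^2$.

\begin{thebibliography}{99}\small
\bibitem{aw} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory}, 2009.
\bibitem{an} P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.
\bibitem{arw} A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. \emph{FOCS}, 2017.
\bibitem{alanqary} A. Alanqary, Z. Baba, M. Wu and A. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
\bibitem{ak} A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
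\bibitem{barbara} A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.
\bibitem{bgw} M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}, 1988.
\bibitem{bcm} A. Bergerault, V. Cevher and N. Mehr. Matching multiple experts: on the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.
\bibitem{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{bkw} M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. \emph{SODA}, 2015.
\bibitem{chen} H. Chen, R. Cramer, S. Goldwasser, R. de Haan and V. Vaikuntanathan. Secure computation from random error correcting codes. \emph{EUROCRYPT}, 2007.
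\bibitem{ct} F. Ciliberto and E. Tamer. Market structure and multiple equilibria in airline markets. \emph{Econometrica}, 2009.
\bibitem{gs} A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory}, 1996.
\bibitem{goktas} D. Goktas, A. Greenwald, S. Zhao, A. Koppel and S. Ganesh. Efficient inverse multiagent learning. \emph{ICLR}, 2024.
\bibitem{hnw} A. Harrow, A. Natarajan and X. Wu. Tight SoS-degree bounds for approximate Nash equilibria. \emph{CCC}, 2016.
\bibitem{joshi} N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{klivans} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 2009.
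\bibitem{ks} V. Kuleshov and O. Schrijvers. Inverse game theory: learning utilities in succinct games. \emph{WINE}, 2015.
\bibitem{lmm} R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. \emph{EC}, 2003.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.
\bibitem{rub16} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.
\bibitem{rub18} A. Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018.
\bibitem{ss} U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NIPS}, 2007.
\bibitem{tang} J. Tang, G. Swamy, F. Fang and Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. \emph{NeurIPS}, 2024.
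\bibitem{tiegel} S. Tiegel. Improved hardness results for learning intersections of halfspaces. arXiv:2402.15995, 2024.
\bibitem{wzb} K. Waugh, B. Ziebart and J. A. Bagnell. Computational rationalization: the inverse equilibrium problem. \emph{ICML}, 2011. arXiv:1103.5254.
\bibitem{wzb13} K. Waugh, B. Ziebart and J. A. Bagnell. Extended version of \cite{wzb}. arXiv:1308.3506, 2013.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{The Learners}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Draw $\mathrm{sign}(w_k)e_k$ with probability $|w_k|$, and $0$ with the remaining probability. Let $v$ be the average of $s$ independent draws, so that $\E v=w$. The function $R_\Gamma(\sigma,\cdot)$ is a maximum of linear functions, hence convex and subadditive. Convexity gives the first inequality. For the second it suffices to bound $\E R_\Gamma(\sigma,v-w)$.

Let $\sigma_i$ be the marginal of player $i$. For $\sigma_i(x)>0$, put
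\[
Z_{ixy}=\big\langle\E_{a\sim\sigma}[\theta^i_{y,a_{-i}}-\theta^i_a\mid a_i=x],\ v-w\big\rangle .
\]
This is a centered average of $s$ independent variables in $[-1,1]$, so Hoeffding's lemma gives $\E e^{\lambda Z_{ixy}}\le e^{\lambda^2/2s}$. We have $R_\Gamma(\sigma,v-w)=\max_i\sum_x\sigma_i(x)\max_yZ_{ixy}$. For $\lambda>0$, Jensen's inequality yields
\[
\exp\big(\lambda\,\E R_\Gamma(\sigma,v-w)\big)\le\sum_i\sum_x\sigma_i(x)\sum_{y\in A_i}\E e^{\lambda Z_{ixy}}\le n\,e^{\lambda^2/2s}.
\]
Take $\lambda=\sqrt{2s\ln n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
The function $F(\sigma,\eta)=\sum_vp(v)\,\E_{a\sim\sigma}r(a|\eta^v,v)$ is bilinear on $\Delta_\A\times Q^{V_s}$. A saddle point $(\hat\sigma,\eta)$, minimizing over $\sigma$ and maximizing over $\eta$, is found by a linear program of size polynomial in $|V_s|$, $|\Gamma|$ and the length of $p$. Since $\eta$ maximizes against $\hat\sigma$, equation \eqref{eq:Q} gives $F(\hat\sigma,\eta)=\sum_vp(v)R_\Gamma(\hat\sigma,v)$. Since $\hat\sigma$ minimizes against $\eta$, this is at most the value of $F(\cdot,\eta)$ at the point mass on any outcome $a$.
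\end{proof}

Both upper bounds rest on the next lemma. Write $\E_t$ for expectation conditioned on the first $t-1$ episodes and on $(\Gamma_t,\sigma_t)$.

\begin{lemma}\label{lem:weights}
Take $s$, $\gamma$, $T$ and the weight update of Algorithm~\ref{alg} and Theorem~\ref{thm:ce}. Let $\hat\sigma_t$ be a fixed function of $(\Gamma_t,p_t)$, and let the output be the same function of $(\Gamma,p_t)$ for a uniform $t$. Suppose that $|g_t(v)|\le2$ and
\begin{align}
\sum_vp_t(v)\,\E_t\,g_t(v)&\le0,\label{eq:g1}\\
\E_t\,g_t(v)&\ge R_{\Gamma_t}(\hat\sigma_t,v)-R_{\Gamma_t}(\sigma_t,v)-\varepsilon/4\qquad\text{for all }v\in V_s.\label{eq:g2}
\end{align}
Then \eqref{eq:transfer} holds for all $w$ with $\|w\|_1\le1$.
\end{lemma}

\begin{proof}
The weights stay positive, and by \eqref{eq:g1} their expected sum never increases. Hence, for each $v$,
\[
\E\sum_{t\le T}\ln(1+\gamma g_t(v))=\E\ln p_{T+1}(v)\le\ln\E\,p_{T+1}(v)\le\ln|V_s|.
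\]
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\frac1T\sum_{t\le T}\E\,g_t(v)\le\frac{\ln|V_s|}{\gamma T}+4\gamma\le\frac\varepsilon2 .
\]
The pair $(\Gamma_t,\sigma_t)$ is independent of $p_t$ and has the law of the fresh pair. So \eqref{eq:g2} gives $\E R_\Gamma(\hat\sigma,v)\le\E R_\Gamma(\sigma,v)+3\varepsilon/4$ for every $v\in V_s$. Average this over the random $v$ of Lemma~\ref{lem:sparse}. Apply the first inequality of that lemma on the left and the second on the right, where $\sqrt{2\ln n/s}\le\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Use a deterministic solver in Lemma~\ref{lem:saddle}. The gains lie in $[-1,2]$ before and after rounding. Lemma~\ref{lem:saddle} gives \eqref{eq:g1}, and rounding down preserves it. Because $\eta_t^v$ does not depend on $a_t$, equation \eqref{eq:Q} gives $\E_t\,r(a_t|\eta^v_t,v)\le R_{\Gamma_t}(\sigma_t,v)$. Rounding loses at most $\varepsilon/4$, so \eqref{eq:g2} holds and Lemma~\ref{lem:weights} applies.

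Each weight is a product of at most $T$ rationals with denominator $64/\varepsilon^2$. The $T+1$ linear programs therefore take time $\mathrm{poly}(T,|V_s|,|\Gamma|)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Let $\hat\sigma_t$ minimize $\sum_vp_t(v)R_{\Gamma_t}(\cdot,v)$ over the compact set of product distributions, with ties broken lexicographically. Given the plays $a^1,\dots,a^m$ of episode $t$, put
\[
\tilde R_t(v)=\max\Big\{0,\ \max_{i,\,y\in A_i}\frac1m\sum_{j=1}^m\big[u_i(y,a^j_{-i}|v)-u_i(a^j|v)\big]\Big\},
\qquad g_t(v)=R_{\Gamma_t}(\hat\sigma_t,v)-\tilde R_t(v).
\]
Thus $\tilde R_t(v)$ is the maximum of at most $n+1$ averages, each of $m$ independent variables in $[-1,1]$. Because $\sigma_t$ is a product, the maximum of their means is $R_{\Gamma_t}(\sigma_t,v)$. Jensen's inequality and the exponential moment bound used for Lemma~\ref{lem:sparse} give
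\[
R_{\Gamma_t}(\sigma_t,v)\le\E_t\tilde R_t(v)\le R_{\Gamma_t}(\sigma_t,v)+\sqrt{2\ln(n+1)/m}.
\]
The upper bound gives \eqref{eq:g2}. The lower bound gives \eqref{eq:g1}, since $\sigma_t$ is among the distributions over which $\hat\sigma_t$ minimizes. Apply Lemma~\ref{lem:weights}.
\end{proof}

\subsection*{The Challenge Games}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
For (a), take $X=\F_q$ and any $h$ points as $H$. Let $C$ and $C^*$ be the polynomials of degree at most $h-1$ and $2h-2$.

For (b), we use the following result of Garcia and Stichtenoth \cite{gs}. For every prime power $\rho$ and every $j\ge1$, there is a function field over $\F_{\rho^2}$ of genus $g\le\rho^j$ with more than $(\rho-1)\rho^j$ rational places.

Choose a rational place $P$, a set $X$ of $(\rho-1)h$ other rational places, and $H\subseteq X$ of size $h$. Let $G=(3h-1)P$. Let $C$ and $C^*$ consist of the evaluations on $X$ of the Riemann--Roch spaces $L(G)$ and $L(2G)$. Products of members of $C$ lie in $C^*$. The divisors $G$ and $G-\sum_{x\in H}x$ both have degree at least $2h-1\ge2g-1$. By Riemann--Roch their spaces differ in dimension by $h$, so evaluation on $H$ is onto. Finally, $L(2G)$ has dimension at most $6h-1$, and each of its nonzero members has at most $6h-2$ zeros in $X$.
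\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $\pi^*=\sum_j\kappa_jz_j\in C^*$. Its sum over $H$ is $\langle\kappa,z\rangle$, so its label is $y^*$. The number $\langle\phi_\pi,w^\kappa\rangle$ is the fraction of points at which $\pi$ and $\pi^*$ agree. It is $1$ for $\pi=\pi^*$ and at most $\delta$ otherwise.

Thus $\pi^*$ pays $2\delta$ against row $y^*$ and $1$ against every other row. A column action whose label is not $y^*$ pays at most $\delta$ against row $y^*$ and at most $3\delta<1$ against every other row. All such actions are strictly dominated by $\pi^*$. Once they are removed, $y^*$ strictly dominates the other rows. Against $y^*$, the action $\pass_{y^*}$ pays $3\delta$ and each remaining proof pays $2\delta$. This proves the first claim.

For the second, let $\alpha$ be the probability in the statement, and let the column player always switch to $\pi^*$. If neither label is $y^*$, this gains at least $1-3\delta$. In every case it loses at most $\delta$: against row $y^*$ no action pays more than $3\delta$, and against the other rows $\pi^*$ pays $1$. The regret is therefore at least $(1-\alpha)(1-3\delta)-\alpha\delta\ge1-3\delta-\alpha$.
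\end{proof}

Say that a learner \textbf{succeeds} if an outcome drawn from its output has $y^*$ as one of its two labels. By Lemma~\ref{lem:game}, an $\varepsilon$-accurate learner succeeds with probability at least $1-\varepsilon-3\delta$, for every key and every distribution of $(z,z_0)$.

Theorems~\ref{thm:sq} and~\ref{thm:games} share the following parameters. Let $\rho$ be a power of two so large that $q=\rho^2$ and $\delta=6/(\rho-1)$ satisfy
\begin{equation}\label{eq:rho}
1-\varepsilon-3\delta>4/q.
\end{equation}
Use the code of Lemma~\ref{lem:codes}(b), where $h$ is the largest power of $\rho$ with $q^{7h}\le n$. Let $B=\lfloor\frac13\log_qK\rfloor$, let $Y=\F_q$, and let $\rd$ be the identity.

The games have at most $q^{6h}+2q\le n$ actions. Since $h\le\log n\le\sqrt K$, they have at most $\rho K^{5/6}\le K$ features for large $n$, and we pad with zero features. Also $d=Bh=\Omega(\log K\log n)$.

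The population for key $\kappa$ takes $z_0=0$ and $z$ uniform. An episode is then determined by the pair $(z,\langle\kappa,z\rangle)$. By \eqref{eq:rho}, a learner is not $\varepsilon$-accurate if it succeeds with probability at most $4/q$ for a uniform key.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
A query is a function $\psi(z,y)\in[-1,1]$. Call its mean under independent uniform $z$ and $y$ its \emph{reference value}. Let $\Delta_\kappa$ be $\E_z\psi(z,\langle\kappa,z\rangle)$ minus the reference value.

Fix a nontrivial additive character $\chi$ of $\F_q$ and write $\psi(z,y)=\sum_{t\in\F_q}\psi_t(z)\chi(ty)$. Then $\sum_t\E_z|\psi_t(z)|^2\le1$ and
\[
\Delta_\kappa=\sum_{t\ne0}\E_z\big[\psi_t(z)\chi(t\langle\kappa,z\rangle)\big].
\]
For each $t\ne0$, the functions $z\mapsto\chi(t\langle\kappa,z\rangle)$ are orthonormal as $\kappa$ varies. Cauchy--Schwarz and Parseval give $\sum_\kappa\Delta_\kappa^2\le q$. So the reference value is a legal answer for all but at most $q/\tau^2$ keys.

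Let the oracle give the reference value whenever it is legal, and the exact value otherwise. Suppose that the learner makes at most $q^{d/4}$ queries and that $\tau\ge q^{-d/4}$. Fix its coins, and consider the run in which every answer is the reference value. This run does not depend on $\kappa$, and it is the actual run for all but a $q^{1-d/4}$ fraction of keys. For a fresh $z\ne0$ and a uniform key, $\langle\kappa,z\rangle$ is uniform. The output of this run therefore succeeds with probability at most $2/q+q^{-d}$.

The learner thus succeeds with probability at most $2/q+q^{-d}+q^{1-d/4}$, which is at most $4/q$ once $d\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Fix a rational $\delta\in(0,(1-\varepsilon)/12]$ and an integer $L\ge8/(1-\varepsilon)$. For large $h$, let $B=h$ and $d=h^2$, and let $q\le2h^6$ be the prime of Assumption~\ref{ass:lwe}. Use the code of Lemma~\ref{lem:codes}(a). Let $Y=\{0,\dots,L-1\}$, and let $\rd(x)$ be the label $y$ for which $\lfloor yq/L\rfloor$ is cyclically closest to $x$, with ties going to the smaller label.

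The games have $q^{h+1}$ features and $q^{2h-1}+2L$ actions. Both are at most $n_h=(2h^6)^{2h}$, and a game can be written down in time $\mathrm{poly}(n_h)=2^{o(d)}$.

Suppose that $t(n_h)\le2^{cd/2}$ for infinitely many $h$, where $c$ is the constant of the assumption. We build a distinguisher. Given a pair $(z,x)$, draw a uniform label $y$ and set $z_0=\lfloor yq/L\rfloor-x$. Form the episode in which $\Gamma_{z,z_0}$ is always played as $(y,\pass_y)$. Run the learner on such episodes, and generate its fresh game in the same way, keeping that label $y$ hidden. Reject if it has not produced a distribution within $2^{cd/2}$ steps. Otherwise draw an outcome from its output, and accept if one of the two labels is $y$. For large $d$ this takes time less than $2^{cd}$.

If the pairs are uniform, the fresh $(z,z_0)$ is independent of its label. The test then accepts with probability at most $2/L\le(1-\varepsilon)/4$.

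If they are noisy samples, then $z_0+\langle\kappa,z\rangle=\lfloor yq/L\rfloor-e$. Hence $y^*=y$ unless $|e|\ge q/3L$, which has probability $\exp(-\Omega(d^4))$. With probability $1-o(1)$, this exception occurs in none of the at most $2^{cd/2}+1$ pairs used. The simulation then coincides with a run on the solvable population that draws $(z,z_0)$ in the same way and plays the equilibrium for $w^\kappa$. So the test accepts with probability at least $1-\varepsilon-3\delta-o(1)\ge\frac34(1-\varepsilon)-o(1)$.

This contradicts the assumption. Therefore $t(n_h)>2^{ch^2/2}$ for all large $h$. Given $n$, take the largest $h$ with $n_h\le n$. Then $h=\Theta(\log n/\log\log n)$, and the bound follows because $t$ is nondecreasing.
\end{proof}

\subsection*{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Use the parameters chosen with \eqref{eq:rho}, and let the key be uniform. If $T<d$, the fresh $z$ lies in the span of the $T$ observed vectors with probability at most $1/q$. When it does not, $\langle\kappa,z\rangle$ is uniform given everything the learner has seen. The learner therefore succeeds with probability at most $3/q$. So an $\varepsilon$-accurate learner needs $T\ge d$.
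\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
Let $k=\ell/2$, let $G$ be a uniform binary $(k+1)\times\ell$ matrix, and let $S_b=\{uG:u\in\F_2^{k+1},\ u_{k+1}=b\}$. The binary entropy of $1/10$ is below $0.47$, so at most $2^{0.47\ell}$ strings have weight at most $\ell/10$.

The probability that $uG$ is such a string for some $u\ne0$ is at most $2^{k+1+0.47\ell-\ell}$. The probability that some nonempty set of at most $\ell/10$ columns sums to zero in the first $k$ rows is at most $2^{0.47\ell-k}$. These add up to $3\cdot2^{-0.03\ell}<1$, so some $G$ avoids both events. Avoiding the first gives the distance. Avoiding the second makes any $\ell/10$ columns of the first $k$ rows linearly independent, which gives the uniformity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plays}]
The sharing game has at most $2(\ell+3)2^\ell$ actions. Take the largest multiple $\ell$ of $20$ for which this is at most $n$. For large $n$ we have $\ell/10\ge\frac1{11}\log n$.

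The population $P_b$ draws $\xi$ uniformly from $S_b$. It then draws an $\ell\times\ell$ binary matrix $Z$ with independent rows, the $i$th row being uniform in $S_{\xi_i}$. The row player mixes uniformly over the actions $(i,Z_{i\cdot})$. The column player independently mixes uniformly over the actions $(j,Z_{\cdot j})$.

\emph{Part 1.} The players always agree, so each receives $1/2$. No core action pays more, and under $w^b$ the tests of type $1-b$ pay $0$. The row player's tests have $\E g=0$ because $j$ is uniform. The column player's tests of type $b$ have $\E g\le0$, because $\xi\in S_b$ differs from each admissible $\zeta$ in at least $\ell/20$ positions. So no deviation is profitable.

\emph{Part 2.} The indices $i$ and $j$ drawn in the $m$ plays are independent of $Z$ and have the same law for both $b$. Condition on them, and let $I$ and $J$ be the sets of row and column indices. Each has size at most $\ell/10$. The episode is determined by the rows in $I$ and by the entries $Z_{ij}$ with $i\notin I$ and $j\in J$.

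By Lemma~\ref{lem:shares}, $(\xi_i)_{i\in I}$ is uniform, so the law of the rows in $I$ does not depend on $b$. Given $\xi$ and those rows, the same lemma shows that the other revealed entries are independent uniform bits. Hence the law of the episode does not depend on $b$.

\emph{Part 3.} Suppose that a product distribution has regret at most $\nu=1/2000$ under both weights. A player's regret is the average, under its own mixed strategy, of the nonnegative gap between the payoff of a best reply and that of the action played. Under either weight a best reply pays at least $1/2$, because of the test $g=0$. Tests of type $1-b$ pay $0$ under $w^b$, so they have probability at most $2\nu$. Each player therefore uses core actions with probability at least $1-4\nu$.

Condition both strategies on core actions; they remain independent. All probabilities below refer to the conditioned strategies. Let $\beta$ be the probability of disagreement, and let $\bar g$ be the mean of a test's function. In the original profile a player's core actions pay at most $(1-\beta)/2$ on average. Under the weight of its own type, a test with $\bar g\ge0$ pays at least $\frac12+\frac12(1-4\nu)\bar g$. Thus
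\[
\nu\ge\tfrac12(1-4\nu)\big(\beta+(1-4\nu)\bar g\big)\qquad\text{whenever }\bar g\ge0.
\]
It follows that
\begin{equation}\label{eq:tests}
\beta\le3\nu,\qquad\text{and}\qquad\bar g\le3\nu\ \text{ for every test of either type.}
\end{equation}

Let $\beta(i,r)$ be the probability that the column player disagrees with $(i,r)$. Take $r\in S_0$ and $r'\in S_1$, and let $J$ be the set of positions where they differ. A column action with $j\in J$ disagrees with one of $(i,r)$ and $(i,r')$. Applying \eqref{eq:tests} to the test for $J$ gives
\[
\beta(i,r)+\beta(i,r')\ge\Pr[j\in J]\ge\tfrac1{10}-3\nu .
\]
So for each $i$ there is a bit $\zeta_i$ such that $\beta(i,r)\ge\frac1{20}-3\nu$ whenever $\bit(r)\ne\zeta_i$.

By the triangle inequality, the string $\zeta$ is at distance at least $\ell/20$ from $S_0$ or from $S_1$. It therefore defines a test, and \eqref{eq:tests} gives $\Pr[\bit(r)\ne\zeta_i]\ge\frac1{20}-3\nu$. By independence, $\beta$ is the mean of $\beta(i,r)$ under the row player's strategy. Hence
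\[
\beta\ge\big(\tfrac1{20}-3\nu\big)^2>0.0023>3\nu,
\]
which contradicts \eqref{eq:tests}.

\emph{Conclusion.} By Part 2, a learner's output has the same law under $P_0$ and $P_1$. By Part 3, its regrets under $w^0$ and $w^1$ always sum to more than $1/2000$. So for some $b$, its expected regret under $w^b$ on the population $P_b$ exceeds $1/4000$. By Part 1, the demonstrators' regret there is zero.
\end{proof}

\end{document}
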